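\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Ps}{\mathbf{P}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Vp}{\mathbf{V}_\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\title{Why Is Causal Reasoning No Harder than\\ Probabilistic Reasoning? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

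\begin{document}
\maketitle

\begin{abstract}
Moss\'e, Ibeling, and Icard classified the satisfiability problems of eight
probabilistic and causal languages. Those that compare or add probabilities are
$\NP$-complete, and those that condition or multiply are $\ER$-complete. We
prove the whole classification by two explicit translations. The first turns a
causal formula into a single existential sentence about the reals, and gives
both upper bounds. The second represents positive reals as odds, and gives
$\ER$-hardness from the definition of the class. The only results assumed are
Carath\'eodory's theorem, the Cook--Levin theorem, and the membership of linear
programming in $\NP$. In particular, no real algebraic geometry is needed.
\end{abstract}

\section{Motivation and Preview}

A language that can speak of interventions and counterfactuals distinguishes
models that look alike to any observer. \citet{MII} showed that this extra
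power leaves the complexity of satisfiability unchanged.

\begin{informal}[Informal; \citealp{MII}]
The difficulty of reasoning about probabilities depends on the arithmetic
allowed, and not on whether the events are causal. With comparisons or sums it
is that of Boolean satisfiability. With conditional probabilities or
polynomials it is that of the existential theory of the reals.
\end{informal}

This note gives a shorter and more elementary proof, built on two observations.
The first concerns causation. Run a recursive model twice on the same exogenous
input, under two different interventions. Then \emph{the first variable on
which the runs disagree is one that was intervened upon}. Apart from the
requirement that interventions take effect, nothing else constrains the runs.
The condition can be written with order comparisons alone, so it adds no
arithmetic to a formula.

The second observation concerns conditioning. Probabilities are bounded, but
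their ratios are not, and conditional probabilities let us equate two ratios.

\begin{example}[Arithmetic with odds]\label{ex:odds}
Let $a_0,a_1,a_2$ be incompatible events with positive probabilities
$p_0,p_1,p_2$, and suppose that
\[
\Ps(a_0\lor a_1)=\Ps(a_2)
\qquad\text{and}\qquad
\Ps(a_1\mid a_1\lor a_0)=\Ps(a_2\mid a_2\lor a_1).
\]
The second equation says that $p_1/p_0=p_2/p_1$. In terms of the odds
$y_i=p_i/p_0$, the two equations read $1+y_1=y_2$ and $y_1\cdot y_1=y_2$. A sum
or a product thus costs one equation, however large the numbers involved.
\end{example}

\subsubsection*{Relation to previous work}

For the upper bounds, \citet{MII}, building on \citet{II20}, use three lemmas on
state descriptions to reduce causal to probabilistic satisfiability
nondeterministically. They then invoke the $\NP$ bound of \citet{FHM}, a second
nondeterministic reduction for polynomials, and the closure of $\ER$ under such
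reductions \citep{tenCate}. Here one lemma and one deterministic translation
replace this chain. The ingredients have precedents. Certifying a causal formula
by a variable order and one solution per intervention is due to
\citet{Halpern}, and our first-difference condition restates the test in
Algorithm~1 of \citet{MII}, whose use of a spare value we also adopt. Small
supports go back to \citet{GKP} and \citet{FHM}. For linear, non-causal
languages, \citet{DeBona} and \citet{Caleiro} give deterministic translations
into linear arithmetic. Encoding an order by numerical ranks is a familiar
device \citep{MTZ}.

The larger saving is in the lower bound. \citet{MII} reduce from the problem of
solving equations $x+y=z$ and $xy=1$ in $[\frac12,2]$, and use auxiliary events
to simulate sums and rational constants. The hardness of that problem
\citep{AAM} rests on the ball theorem of real algebraic geometry, which bounds
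the size of some solution of a solvable system, and on further reductions that
shrink the range and eliminate products. The alternative reduction of
\citet[Theorem~2]{GGW}, which covers the polynomial language but not the
conditional one, also starts from a problem with a compact range. Working with
odds removes the need for any bound, and for the auxiliary events. The closest
idea we know is the remark of \citet{Miltzow} that variables can be confined to
an \emph{open} interval without the ball theorem. Our normal form over the
positive reals is of a standard kind \citep[cf.][]{Shor}, and expressing a
product as a proportion is classical geometry. None of the results mentioned in
these two paragraphs is assumed below.

\subsubsection*{Overview of the paper}

We recall the languages in \S\ref{sec:languages} and the complexity classes in
\S\ref{sec:complexity}, where Theorem~\ref{thm:main} is stated formally. The
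entire proof is in \S\ref{sec:proof}, and \S\ref{sec:conclusion} comments on its
scope.

\section{Introducing the Languages}\label{sec:languages}

The definitions are those of \citet{MII}.

\subsection{Syntax}

Each variable $V$ in a set $\mathbf V$ has a finite range $\Val(V)$. The
language $\Lang_{\mathrm{prop}}$ consists of the Boolean combinations of atoms
$V=v$, with $v\in\Val(V)$. An \emph{intervention} $\alpha$ is a consistent,
possibly empty, conjunction of atoms; it \emph{sets} each of its variables $V$
to a value $\alpha(V)$. The language $\Lang_{\mathrm{full}}$ consists of the
Boolean combinations of formulas $[\alpha]\beta$, with
$\beta\in\Lang_{\mathrm{prop}}$. We call its members \emph{events}, and regard
$\Lang_{\mathrm{prop}}$ as part of it by supplying the empty intervention. There
are four kinds of terms:
\begin{align*}
\mathrm{comp}:&\quad \Ps(\epsilon), &
\mathrm{lin}:&\quad \text{sums of terms }\Ps(\epsilon),\\
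\mathrm{cond}:&\quad \Ps(\delta\mid\delta'), &
\mathrm{poly}:&\quad \text{expressions built from terms }\Ps(\epsilon)
\text{ by $+$ and $\cdot$}.
\end{align*}
For each kind $*$, the language $\Lang^*_{\mathrm{causal}}$ consists of the
Boolean combinations of inequalities $\mathbf t\ge\mathbf t'$ between such
terms. Its fragment $\Lang^*_{\mathrm{prob}}$ uses only events from
$\Lang_{\mathrm{prop}}$. The relations $=,\neq,<,>$ and the events $\top,\bot$
are the usual abbreviations.

We make two conventions explicit. There is an infinite supply $X_0,X_1,\dots$ of
variables with at least two values, called $0$ and $1$. Also, ranges are
presented so that one can tell in polynomial time whether a formula mentions
every value of a given variable.

\subsection{Semantics}

A \emph{model} $\M$ has a probability measure on the settings $\mathbf u$ of
some exogenous variables, and for each $V\in\mathbf V$ a function
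$f_V(\mathbf v,\mathbf u)\in\Val(V)$, where $\mathbf v$ ranges over assignments
to $\mathbf V$. Models are \emph{recursive}: for some well-order $\prec$ of
$\mathbf V$, each $f_V$ depends on $\mathbf v$ only through the variables before
$V$. Hence, for each $\alpha$ and $\mathbf u$, the equations
\begin{equation}\label{eq:solution}
s(V)=\alpha(V)\ \text{ if $\alpha$ sets $V$},
\qquad
s(V)=f_V(s,\mathbf u)\ \text{ otherwise}
\end{equation}
have a unique solution $s=s^{\mathbf u}_\alpha$. The event $[\alpha]\beta$
\emph{holds at} $\mathbf u$ if $s^{\mathbf u}_\alpha$ satisfies $\beta$, and
connectives are read classically. The set of $\mathbf u$ at which an event
$\epsilon$ holds is required to be measurable, and $\Ps(\epsilon)$ denotes its
measure $\prob_\M(\epsilon)$. The term $\Ps(\delta\mid\delta')$ denotes
$\prob_\M(\delta\land\delta')/\prob_\M(\delta')$, or $1$ if the denominator
vanishes. A formula is \emph{satisfiable} if it is true in some model.

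\section{Introducing the Complexity Classes}\label{sec:complexity}

An \emph{existential sentence} has the form $\exists x_1\cdots\exists x_n\,\psi$,
where $\psi$ is a Boolean combination of inequalities $s\ge t$ between terms
built from the variables, $0$, and $1$ by the binary operations $+$, $-$, and
$\cdot$. The class $\ER$ consists of the problems that reduce to deciding the
truth of such sentences over $\mathbb R$. Reductions are deterministic,
polynomial-time, and many-one. Write $\SAT^*_\dagger$ for the satisfiability
problem of $\Lang^*_\dagger$.

\begin{theorem}[\citealp{MII}]\label{thm:main}
For both $\dagger=\mathrm{prob}$ and $\dagger=\mathrm{causal}$:
\begin{enumerate}
\item $\SAT^{\mathrm{comp}}_\dagger$ and $\SAT^{\mathrm{lin}}_\dagger$ are
$\NP$-complete.
\item $\SAT^{\mathrm{cond}}_\dagger$ and $\SAT^{\mathrm{poly}}_\dagger$ are
$\ER$-complete.
\end{enumerate}
\end{theorem}

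We assume three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:car} A point in the convex hull of $S\subseteq\mathbb R^m$ is a
convex combination of $m+1$ points of $S$, repetitions allowed (Carath\'eodory's
theorem; \citealp[Ch.~7]{Schrijver}).
\item\label{F:lp} Deciding whether a system $Ax\ge b$ with integer coefficients
has a real solution is in $\NP$ \citep[Ch.~10]{Schrijver}.
\item\label{F:cook} Boolean satisfiability is $\NP$-hard \citep{Cook}.
\end{enumerate}

\section{The Proof}\label{sec:proof}

\subsection{Reduction to the Reals}

\begin{proposition}\label{prop:upper}
From a formula $\varphi$ in any of the eight languages one can compute in
polynomial time an existential sentence $\Theta_\varphi$ that is true if and
only if $\varphi$ is satisfiable. If $\varphi$ is of kind $\mathrm{comp}$ or
$\mathrm{lin}$, then $\Theta_\varphi$ contains no multiplication.
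\end{proposition}

The idea is to describe a model by a few weighted tables, each recording the
outcomes of the relevant interventions at one exogenous setting.

Fix $\varphi$. Let $\Vp$ and $\mathcal I$ be the sets of variables and
interventions occurring in it. Let $E$ be the set of events whose probabilities
it needs, namely $\epsilon$ for each term $\Ps(\epsilon)$, and
$\delta\land\delta'$ and $\delta'$ for each term $\Ps(\delta\mid\delta')$. Put
$m=|E|$. For $V\in\Vp$, let $R_V$ consist of the values of $V$ mentioned
anywhere in $\varphi$, together with one \emph{spare} value from $\Val(V)$ if
any is left.

\begin{definition}
A \emph{table} $T$ has a \emph{row} $T_\alpha\in\prod_{V\in\Vp}R_V$ for each
$\alpha\in\mathcal I$, with $T_\alpha(V)=\alpha(V)$ whenever $\alpha$ sets $V$.
We write $T\models[\alpha]\beta$ if $T_\alpha$ satisfies $\beta$, and extend
this to Boolean combinations. The table \emph{respects} a linear order of $\Vp$
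if, whenever $T_\alpha\ne T_{\alpha'}$, the first variable at which these rows
differ is set by $\alpha$ or by $\alpha'$.
\end{definition}

\begin{lemma}[First Differences]\label{lem:tables}
Let $q\in\mathbb R^E$. Some model $\M$ has $\prob_\M(\epsilon)=q_\epsilon$ for
all $\epsilon\in E$ if and only if there are tables $T^0,\dots,T^m$ respecting a
common order, and weights $p_0,\dots,p_m\ge0$ with sum $1$, such that
\begin{equation}\label{eq:mixture}
q_\epsilon=\sum_{k\,:\,T^k\models\epsilon}p_k
\qquad\text{for all }\epsilon\in E.
\end{equation}
\end{lemma}

\begin{proof}
Let $\M$ be such a model, with order $\prec$. For each $\mathbf u$, form a table
$T^{\mathbf u}$ by restricting the solutions $s^{\mathbf u}_\alpha$ to $\Vp$ and
replacing unmentioned values by spare ones. No atom of $\varphi$ changes its
truth value, so $\epsilon\in E$ holds at $\mathbf u$ exactly when
$T^{\mathbf u}\models\epsilon$.

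Suppose that rows $\alpha$ and $\alpha'$ of $T^{\mathbf u}$ differ, and let $V$
be the $\prec$-first variable in all of $\mathbf V$ at which
$s^{\mathbf u}_\alpha$ and $s^{\mathbf u}_{\alpha'}$ differ. Then
$f_V(s^{\mathbf u}_\alpha,\mathbf u)=f_V(s^{\mathbf u}_{\alpha'},\mathbf u)$, so
by \eqref{eq:solution} one of $\alpha,\alpha'$ sets $V$. In particular $V\in\Vp$
and one of its two values is mentioned in $\varphi$. The rows therefore still
differ at $V$, and they agree before it. So $T^{\mathbf u}$ respects the
restriction of $\prec$ to $\Vp$.

Let $\chi(\mathbf u)\in\{0,1\}^E$ record which events of $E$ hold at
$\mathbf u$. Then $q$ is the expectation of $\chi$, and so a convex combination
of its finitely many values. By \ref{F:car},
$q=\sum_{k=0}^m p_k\,\chi(\mathbf u_k)$ for some weights $p_k$ and settings
$\mathbf u_k$. This is \eqref{eq:mixture} for the tables $T^{\mathbf u_k}$.

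Conversely, let tables respecting $\prec$ and weights be given. Take one
exogenous variable, equal to $k$ with probability $p_k$. For $V\in\Vp$ put
\[
f_V(\mathbf v,k)=T^k_\alpha(V)
\quad\text{if $\alpha\in\mathcal I$ does not set $V$ and $T^k_\alpha$ agrees
with $\mathbf v$ before $V$,}
\]
and use a fixed value if there is no such $\alpha$. Two eligible rows give the
same value, since otherwise their first difference would be at $V$, which
neither intervention sets. Make the variables outside $\Vp$ constant and order
them last. The resulting model is recursive. By construction the row
$T^k_\alpha$, extended by these constants, solves \eqref{eq:solution} at $k$. So
$\epsilon\in E$ holds at $k$ exactly when $T^k\models\epsilon$, and
$\prob_\M(\epsilon)=q_\epsilon$.
\end{proof}

It remains to write the lemma down as a sentence.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Identify $R_V$ with $\{1,\dots,|R_V|\}$, writing these numbers as sums of $1$s.
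We use real variables $t^k_{\alpha,V}$ for the table entries, $r_V$ for the rank
of $V$ in the order, and $p_k,z^k_\epsilon,q_\epsilon$ for the weights,
summands, and sums in \eqref{eq:mixture}. Let $\epsilon^k$ result from
$\epsilon$ by replacing each atom $V=v$ in the scope of $[\alpha]$ with
$t^k_{\alpha,V}=v$ and erasing the boxes. For all $0\le k\le m$,
$\alpha,\alpha'\in\mathcal I$, $V\in\Vp$, and $\epsilon\in E$, impose:
\begin{gather}
\bigvee_{v\in R_V}t^k_{\alpha,V}=v,
\qquad\text{and}\quad t^k_{\alpha,V}=\alpha(V)\ \text{ if $\alpha$ sets $V$};
\label{eq:c1}\\
t^k_{\alpha,V}\ne t^k_{\alpha',V}\ \to
\bigvee_{W\in\Vp}\bigl(r_W<r_V\ \land\ t^k_{\alpha,W}\ne t^k_{\alpha',W}\bigr)
\quad\text{if neither $\alpha$ nor $\alpha'$ sets $V$};
\label{eq:c2}\\
p_k\ge0,\qquad \sum_j p_j=1,\qquad
\epsilon^k\to z^k_\epsilon=p_k,\qquad
\lnot\epsilon^k\to z^k_\epsilon=0,\qquad
q_\epsilon=\sum_j z^j_\epsilon.
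\label{eq:c3}
\end{gather}
Line \eqref{eq:c1} says that the entries form tables. If these respect a common
order, then \eqref{eq:c2} holds with $r_V$ the position of $V$. Conversely, if
\eqref{eq:c2} holds, sort the variables by $r_V$, breaking ties arbitrarily. A
variable set by neither intervention is then never a first difference, so all
the tables respect this order. Line \eqref{eq:c3} says that the $p_k$ are
weights satisfying \eqref{eq:mixture}. By Lemma~\ref{lem:tables}, a vector $q$
extends to a solution of \eqref{eq:c1}--\eqref{eq:c3} exactly when it comes from
a model.

Now conjoin $\varphi$ itself, with $q_\epsilon$ in place of each
$\Ps(\epsilon)$. In place of each conditional term $\Ps(\delta\mid\delta')$ put
a fresh variable $c$, and add the conjuncts
$c\cdot q_{\delta'}=q_{\delta\land\delta'}$ and $(q_{\delta'}=0\to c=1)$. The
existential closure $\Theta_\varphi$ of the whole conjunction is true exactly
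when $\varphi$ is satisfiable. Every index ranges over $O(|\varphi|)$ values, so
$\Theta_\varphi$ can be written in polynomial time. Multiplication enters only
through products or conditional terms of $\varphi$.
\end{proof}

\subsection{Reduction from the Reals}

\begin{proposition}\label{prop:lower}
$\SAT^{\mathrm{cond}}_{\mathrm{prob}}$ and
$\SAT^{\mathrm{poly}}_{\mathrm{prob}}$ are $\ER$-hard.
\end{proposition}

We follow Example~\ref{ex:odds}. Since odds are positive, we first remove
subtraction.

\begin{definition}
A formula in $y_0,\dots,y_n$ is \emph{flat} if it is a Boolean combination of
atoms
\[
y_i\ge y_j,\qquad
y_i+y_j=y_k\ \ (i\ne j),\qquad
y_i\cdot y_j=y_k\ \ (i\ne0,\ j\ne k).
\]
A \emph{positive solution} is a satisfying assignment of positive reals with
$y_0=1$.
\end{definition}

\begin{lemma}[Positive Form]\label{lem:flat}
From an existential sentence one can compute in polynomial time a flat formula
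that has a positive solution if and only if the sentence is true.
\end{lemma}

\begin{proof}
To \emph{name the subterms} of a formula, take a fresh variable for each
occurrence of a subterm, let each inequality compare the names of its two sides,
and conjoin a defining equation for every name. The name of a variable or
constant is equated with it, and the name of $s\circ t$ is equated with
$(\text{name of }s)\circ(\text{name of }t)$. These equations force each name to
have the value of its subterm, so solvability is unaffected.

Name the subterms of the quantifier-free part of the sentence. Every inequality
now has a bounded number of symbols (an equation counts as two inequalities).
Substitute $x'-x''$ for each variable $x$, where $x'$ and $x''$ range over the
positive reals; every real is such a difference. In each inequality, multiply
out, move the negative monomials to the other side, and add $1$ to both sides.
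This enlarges the formula by a constant factor, and all its terms are now built
from positive variables and $1$ by $+$ and $\cdot$ alone.

Write $y_0$ for $1$ and name the subterms again. All subterms are positive, so
their names may be required to be positive too. The result is flat: an equation
defining a sum or product involves three distinct fresh names, and every other
equation is a pair of atoms $y_i\ge y_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:flat} we may start from a flat formula $\psi$ in
$y_0,\dots,y_n$. The events
\[
a_i:=(X_i=1)\land\bigwedge_{j<i}\lnot(X_j=1)\qquad(0\le i\le n)
\]
are pairwise incompatible. They can be given any probabilities $p_0,\dots,p_n$
with sum $1$: let an exogenous variable $U$ equal $i$ with probability $p_i$,
and let $X_j$ be the indicator of $U=j$.

Reading $\Ps(\epsilon)$ as $\Ps(\epsilon\mid\top)$, translate the atoms of
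$\psi$ by
\begin{align*}
y_i\ge y_j&\quad\mapsto\quad \Ps(a_i)\ge\Ps(a_j),\\
y_i+y_j=y_k&\quad\mapsto\quad \Ps(a_i\lor a_j)=\Ps(a_k),\\
y_i\cdot y_j=y_k&\quad\mapsto\quad
\Ps(a_i\mid a_i\lor a_0)=\Ps(a_k\mid a_k\lor a_j),
\end{align*}
and conjoin $\Ps(a_i)>\Ps(\bot)$ for every $i$. This produces, in polynomial
time, a formula $\psi^*\in\Lang^{\mathrm{cond}}_{\mathrm{prob}}$.

Consider any model in which all $p_i=\prob_\M(a_i)$ are positive. The odds
$y_i=p_i/p_0$ satisfy an atom exactly when the model satisfies its translation.
This is clear for comparisons, and for sums because $i\ne j$. For products,
where $i\ne0$ and $j\ne k$, we have
\[
\frac{p_i}{p_i+p_0}=\frac{p_k}{p_k+p_j}
\iff p_i\,p_j=p_k\,p_0
\iff y_i\,y_j=y_k .
\]
Thus a model of $\psi^*$ yields a positive solution of $\psi$. Conversely, given
a positive solution $y$, any model with $p_i=y_i/(y_0+\dots+y_n)$ has odds
$y_i$, and so satisfies $\psi^*$.

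For $\Lang^{\mathrm{poly}}_{\mathrm{prob}}$, use unconditional terms and
translate products by $\Ps(a_i)\cdot\Ps(a_j)=\Ps(a_k)\cdot\Ps(a_0)$.
\end{proof}

\subsection{Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each probabilistic language is a fragment of its causal counterpart, so hardness
passes from the former to the latter. Part~2 therefore follows from
Propositions~\ref{prop:upper} and~\ref{prop:lower}.

For part~1, read the letters of a Boolean formula $\beta$ as atoms $X_i=1$. Then
$\beta$ is satisfiable exactly when $\Ps(\beta)>\Ps(\bot)$ is, so all four
problems are $\NP$-hard by \ref{F:cook}. For membership, compute
$\Theta_\varphi$, guess a truth value for each of its inequalities, and check
that these values make its quantifier-free part true. As there is no
multiplication, the guesses amount to a linear system $Ax\ge b$, $Cx>d$ with
integer coefficients. By scaling $x$, this system is solvable exactly when
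\[
Ax\ge\lambda b,\qquad Cx\ge\lambda d+\mathbf 1,\qquad\lambda\ge1
\]
is solvable in $x$ and $\lambda$, which is an $\NP$ question by \ref{F:lp}.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

The two translations show why the classification takes the form it does. All
that causation contributes to $\Theta_\varphi$ is lines \eqref{eq:c1} and
\eqref{eq:c2}, which only compare numbers. Conditioning, on the other hand,
expresses proportions, and with them the arithmetic of the positive reals.
Composing the translations gives an explicit deterministic reduction from
$\SAT^{\mathrm{poly}}_{\mathrm{causal}}$ to
$\SAT^{\mathrm{cond}}_{\mathrm{prob}}$. Since $\psi^*$ forces every conditioning
event to have positive probability, the lower bound also holds under any other
convention for the value of a probability conditional on a null event.

Lemma~\ref{lem:tables} also yields the nondeterministic reduction of \citet{MII}
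for arbitrary operations on probability terms. Guess an order and tables
$T^0,\dots,T^m$ respecting it, replace each event $\epsilon$ by
$\bigvee_{k:T^k\models\epsilon}a_k$, and require
$\Ps(a_0\lor\dots\lor a_m)\ge\Ps(\top)$.

The upper bound does depend on a formula naming only polynomially many events
and interventions. Summation operators break this assumption, and the resulting
problems are complete for other classes \citep{vdZ,Dorfler}. It would be
interesting to know whether tables and odds can shorten those proofs as well.

\end{document}
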